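# Implicit Regularization in Deep TD-Learning at Every Target Update Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise steers an overparameterized network among the solutions that fit its data. Kumar et al. (2022) proposed a sufficient condition for such a solution to be stable under noisy temporal difference (TD) learning, when targets are recomputed at every step. We prove a criterion that is necessary and sufficient as the step size $\eta$ tends to zero, apart from cases where a spectral radius equals one. It covers a target network copied every $N$ steps, from $N=1$ to any $N$ subexponential in $1/\eta$, and needs no eigenvector alignment. Stable points retain the iterates for $e^{\Theta(1/\eta)}$ steps. With label noise and $N\gg1/\eta$, the stationarity condition is exactly that of supervised learning. Out-of-sample actions, however, feed the regularizer back into the targets. As a result, stability can switch arbitrarily often at the scale $N\asymp\eta^{-2}$, and noise can stabilize a solution that repels noiseless TD at every period.

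## 1 Introduction

A large network can fit its training set in many ways, and the optimizer decides among them. In regression with label noise, the choice is governed by an implicit regularizer, the sum of squared gradient norms of the predictions (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). A value network also produces its own labels. Which solutions does noise select then?

Kumar et al. (2022, Theorem 3.1) gave a first answer: a solution is attractive if it passes a spectral test and is stationary for a regularizer containing gradient dot products. Their theorem has no target network, although the algorithms they study use one. They also observe that feature co-adaptation depends non-monotonically on the target period, and leave this dependence open (their Appendix A.6.1).

Our first contribution is a two-sided stability criterion for all target periods (Theorem 3.1). Already for $N=1$, it corrects the directions in which stationarity is required, adds a missing second-order condition, and gives a residence time of the optimal exponential order. Second, we determine what a slow target network does under label noise. With in-sample backups it reproduces the stability criterion of supervised regression (Corollary 3.2). With out-of-sample backups, any finite pattern of stable and unstable periods can occur (Proposition 3.3).

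## 2 Preliminaries

We are given $n$ transitions and a network $Q_\theta$ with $\theta\in\mathbb R^d$, $d>n$. Collect predictions and targets in vectors $f,y\in\mathbb R^n$:
$$f_i(\theta)=Q_\theta(s_i,a_i),\qquad y_i(\theta)=r_i+\gamma Q_\theta(s_i',a_i'),\qquad 0<\gamma<1.$$
Their $n\times d$ Jacobians are $J$ and $Y$. A *fixed point* satisfies $f(\theta^*)=y(\theta^*)$. Noisy TD with period $N$ is
$$\theta_{k+1}=\theta_k-\eta J(\theta_k)^\top\big(f(\theta_k)-y(\bar\theta_k)\big)+\eta J(\theta_k)^\top\sigma(\theta_k)\xi_k,\tag{1}$$
with independent $\xi_k\sim\mathcal N(0,I_n)$. The target is copied, $\bar\theta_{k+1}=\theta_{k+1}$, when $N$ divides $k+1$. Otherwise $\bar\theta_{k+1}=\bar\theta_k$.

The noise covariance is $M=J^\top\Lambda J$ with $\Lambda=\sigma\sigma^\top$. *Label noise* is the case $\sigma=I$. Our analysis is local, so it includes Q-learning when the greedy actions at $\theta^*$ are unique. We write $\operatorname{spr}$ for spectral radius and $\partial$ for derivatives.

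## 3 Implicit Regularization with a Target Network

### 3.1 How the Target Period Changes Stability

Consider the network
$$Q_\theta(\mathbf x)=\sum_{j=1}^d\varphi(\theta_j\mathbf x_j),\qquad \varphi(t)=2t-\tanh t,\tag{2}$$
trained with label noise on one zero-reward transition from input $\mathbf x$ to input $\mathbf x'$. Take $d=2$ and $\mathbf x=(1,2)$. Then $\theta^*=0$ is a fixed point, and it is the unique global minimizer of the supervised regularizer $|\nabla_\theta Q_\theta(\mathbf x)|^2$. Its stability depends on $\kappa=\lim N\eta^2$ as follows (proof in Appendix B).

| $\gamma\mathbf x'$ | $\gamma\nabla Q(\mathbf x)^\top\nabla Q(\mathbf x')$ at $\theta^*$ | Behavior |
|---|---|---|
| $(0,0)$ | $0$ | stable for every period |
| $(4,-2)$ | $0$ | unstable for every period |
| $(-4,2)$ | $0$ | stable if $4\kappa<\log2$, unstable if $4\kappa>\log 2$ |
| $(-6,8)$ | $10$ | stable if $4\kappa\in(\log2,\log3)$, unstable if $4\kappa\notin[\log2,\log3]$ |

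In the third row, slowing the target destroys stability. In the fourth, noiseless TD has the multiplier $2-(1-5\eta)^N>1$ over each period. Noise stabilizes this point, but only for intermediate periods.

### 3.2 Characterizing the Stable Fixed Points

**Background.** Let $G=J^\top(J-Y)$. For $N=1$, Kumar et al. (2022) state that $\theta^*$ is attractive under two conditions. The nonzero eigenvalues of $G$ must have positive real parts, and the vector
$$\sum_i\nabla^2f_i\,\Sigma^*_M\,(\nabla f_i-\nabla y_i)\tag{3}$$
must be orthogonal to $\operatorname{Null}(G)$. Here $\Sigma_M^*$ is the stationary covariance of the linearized iteration. They interpret (3) as the gradient of a regularizer $R_{\rm TD}$, and assume alignment between the eigenvectors of $G$ and $M$.

**Assumptions.** We assume that $f,y,\sigma$ are smooth near $\theta^*$ and that $J(\theta^*)$ has rank $n$. As in Kumar et al. (2022), the noise lies in the span of the training gradients. The form (1) imposes this throughout a neighborhood. The period $N=N(\eta)$ satisfies, as $\eta\to0$,
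$$N\eta\to\tau\in[0,\infty],\qquad N\eta^2\to\kappa\in[0,\infty],\qquad \eta\log N\to0 .$$
Thus $N=1$ has $\tau=\kappa=0$, and $\kappa>0$ forces $\tau=\infty$.

**Stability.** Put $X_k=(\theta_k-\theta^*,\bar\theta_k-\theta^*)$, let $|X_k|$ be the larger of the two norms, and let $N_*=\max(N,\eta^{-2})$.

**Definition 1.** The point $\theta^*$ is *stable* if there are $C,\rho_0>0$ with the following property. For all $0<\rho'\le\rho\le\rho_0$ there are $c,t>0$ such that, for small $\eta$ and every $|X_0|\le\rho$, with probability at least $1-e^{-c/\eta}$,
$$|X_k|\le C\rho\quad(0\le k\le e^{c/\eta}),\qquad |X_k|\le\rho'\quad(tN_*\le k\le e^{c/\eta}).$$
It is *unstable* if there is $r>0$ such that, for every $\rho>0$, some $|X_0|\le\rho$ and $t<\infty$ satisfy $\Pr(\max_{k\le tN_*}|X_k|>r)\to1$.

**The fast dynamics.** Let $K=JJ^\top$, $J^+=J^\top K^{-1}$ and $\Pi=I-J^+J$. Let the columns of $V$ be an orthonormal basis of $\operatorname{Null}(J(\theta^*))$. Define
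$$B=YJ^+,\qquad D=Y(\theta^*)V .$$
At $\theta^*$ we have $Y=BJ+DV^\top$. So $B$ describes the part of the target gradients in the span of the training gradients, and $D$ describes the rest. The noiseless dynamics are governed by
$$T_0=e^{-K(I-B)},\qquad T_\tau=B+e^{-\tau K}(I-B)\quad(0<\tau<\infty),\qquad T_\infty=B .$$

**The drift.** Let $S$ solve $KS+SK=K\Lambda K$, and put $S_t=S-e^{-tK}Se^{-tK}$. Define
$$\Gamma_0=U_0(I-B)^\top,\qquad \Gamma_\tau=\frac1\tau\int_0^\tau\!\big(T_tU_\tau(I-B)^\top e^{-tK}+S_t\big)dt,\qquad\Gamma_\infty=S,$$
where
$$K(I-B)U_0+U_0(I-B)^\top K=K\Lambda K,\qquad U_\tau=T_\tau U_\tau T_\tau^\top+S_\tau\quad(0<\tau<\infty).$$
For $\tau<\infty$ these are used only when $\operatorname{spr}(T_\tau)<1$. They are then well defined and smooth in $\theta$ near $\theta^*$. With $\mathbf 1_i$ the $i$-th coordinate vector, set
$$v(\theta)=-\sum_i\nabla^2f_i\,J^+\Gamma_\tau\mathbf 1_i,\qquad b(\theta)=\Pi(\theta)v(\theta).\tag{4}$$

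**The slow dynamics.** Evaluating everything at $\theta^*$, let
$$H=-V^\top(\partial b)V,\qquad F=-V^\top(\partial b)J^+,\qquad\Psi_t=\int_0^te^{-t'H}dt',$$
$$W_0=e^{-H-F(I-B)^{-1}D},\qquad W_\kappa=\begin{pmatrix}B&D\\-\Psi_\kappa FB&e^{-\kappa H}-\Psi_\kappa FD\end{pmatrix}\quad(0<\kappa<\infty).$$
Set $W_\infty=B-DH^{-1}F$ if $\operatorname{spr}(e^{-H})<1$, and $W_\infty=e^{-H}$ otherwise.

**Theorem 3.1 (Stable fixed points for every target period).** *Under the assumptions above, check the following conditions at $\theta^*$ in order:*

1. *If $\kappa=0$, then $\operatorname{spr}(T_\tau)<1$.*
2. *$v(\theta^*)$ is orthogonal to $\operatorname{Null}(J)$, that is, $b(\theta^*)=0$.*
3. *$\operatorname{spr}(W_\kappa)<1$.*

*If all three hold, $\theta^*$ is stable. If the first to fail is condition 2, or is condition 1 or 3 with spectral radius greater than one, $\theta^*$ is unstable.*

*The exponential order of the residence time is optimal. If $\sigma(\theta^*)\ne0$, then for every sufficiently small ball about $\theta^*$ there is $C$ such that the iterates leave it within $e^{C/\eta}$ steps with probability tending to one.*

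Appendix A contains the proof. To see where $W_\kappa$ comes from, write $\theta-\theta^*=J^+u+Vz$. After a copy, the predictions relax in about $1/\eta$ steps to the new targets, so $u\mapsto Bu+Dz$. For the rest of the period, noise moves $z$ according to $\dot z=-Hz-Fu$, with time $k\eta^2$. This motion preserves the training predictions, but it changes the next targets through $D$.

**Interpretation for $N=1$.** When $\tau=0$, $-v$ is the vector (3) with $\Sigma_M^*$ replaced by its rescaled limit $J^+U_0J^{+\top}$. Theorem 3.1 changes the earlier criterion in two ways.

First, when $G$ has rank $n$, stationarity is required along $\operatorname{Null}(J)=\operatorname{Null}(G^\top)$. This equals $\operatorname{Null}(G)$ only if $D=0$.

Second, stationarity does not imply attraction. The second row of the table satisfies both earlier conditions, since $G$ has eigenvalues $5,0$ and $\nabla^2f(0)=0$. That point is nevertheless unstable.

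**Slow targets and in-sample actions.** Call the backups *in-sample* if every $(s_i',a_i')$ is one of the training pairs, as in offline SARSA.

**Corollary 3.2.** *Assume label noise and $\tau=\infty$. Let $R(\theta)=\sum_i|\nabla f_i(\theta)|^2$ and $\mathcal M=\{\theta:f(\theta)=f(\theta^*)\}$.*

*(a) Condition 2 holds exactly when $\theta^*$ is a critical point of $R$ on $\mathcal M$. In that case $H$ is the Hessian of $R/4$ on $\mathcal M$.*

*(b) With in-sample backups, for every $\kappa\in[0,\infty]$, nondegenerate local minimizers of $R$ on $\mathcal M$ are stable. Noncritical points, and critical points where $H$ has a negative eigenvalue, are unstable.*

Thus a slow target removes the dot-product term from the stationarity condition. Next-state gradients enter only through conditions 1 and 3.

**Out-of-sample actions.** Minimizing $R$ is no longer enough when $D\ne0$.

**Proposition 3.3 (Arbitrary dependence on the period).** *Label each of $0<\kappa_1<\dots<\kappa_q<\infty$ as stable or unstable. There is a single zero-reward transition for network (2), with $d=2q$ and label noise, such that $\theta^*=0$ is the unique global minimizer of $R$ and has the prescribed behavior at every $\kappa_l$.*

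**Comparison with linear function approximation.** For a linear model $v=0$, and the period matters only through $T_\tau$. Once $N\gg1/\eta$, increasing it has no further limiting effect. The transitions at $N\asymp\eta^{-2}$ require both noise and a nonlinear parameterization.

**Takeaways.**

- Stability is decided by a stationarity condition and explicit spectral tests.
- Under label noise, slow targets restore the supervised stationarity condition.
- Out-of-sample actions create a feedback loop whose effect need not be monotone in the period.

## 4 Consequences for Explicit Regularization

The DR3 penalty of Kumar et al. (2022) targets dot products between current and next-state gradients. Such products involve $YJ^\top=BK$, which places no constraint on $D$. The first three rows of the table show that their values at $\theta^*$ cannot decide stability. The following condition does guarantee it.

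**Proposition 4.1.** *Assume label noise, $\tau=\infty$, condition 2, and $H\succeq hI$ with $h>0$. If $\|B\|+\|D\|\|F\|/h<1$, then $\theta^*$ is stable for every $\kappa\in[0,\infty]$.*

This suggests also controlling $\|D\|_{\rm F}^2=\gamma^2\sum_i|\Pi\nabla Q_\theta(s_i',a_i')|^2$. We do not analyze an algorithm with that penalty.

## 5 Related Work

Li et al. (2022) and Shalova et al. (2024) describe noisy gradient descent along a manifold of minimizers using the theorem of Katzenberger (1991). That theorem permits non-gradient vector fields (see also Parsons & Rogers, 2017), so the finite-horizon drift for $N=1$ is within its scope. It does not address target copies or exponential horizons. Gu et al. (2023) study a different periodic synchronization, in Local SGD.

Fellows et al. (2023), Che et al. (2024), Wu et al. (2025) and Lee (2026) analyze stabilization by target networks, and Weissmann et al. (2026) study tabular update schedules. The matrices $B$ and $T_\tau$ come from the linear theory, and we claim no novelty for condition 1. Wu et al. also show that longer periods can hurt in linear models. Our third example differs: it has $B=0$ and passes the linear test at every period. Viewing regularized TD as a fixed point of regularized regression appears in Kolter & Ng (2009).

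Yue et al. (2023) explain divergence through the tangent kernel. Settai et al. (2026) study mean-field TD with isotropic noise, and Li et al. (2026) study feature acquisition on a constructed family of MDPs. These works address different questions from selection among interpolating fixed points.

Our proof uses the perturbed test function method (Kushner, 1984). The passage to exponential bounds follows the transportation method of Marton (1996) and Talagrand (1996), in the spirit of Dupuis & Ellis (1997).

## 6 Discussion

We characterized the fixed points that noisy TD retains, for target periods ranging from one step to subexponentially many. The result is local and asymptotic in $\eta$. It leaves spectral radius one undecided, which includes non-isolated solutions of the fixed-point and stationarity equations. It does not cover greedy ties, Polyak averaging, or noise outside the span of the training gradients. Proposition 3.3 proves that implicit regularization can cause non-monotone dependence on the period. Whether this mechanism explains the experiment of Kumar et al. (2022) remains an empirical question.

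# Appendices

## A Proof of Theorem 3.1

### A.1 Notation

Write
$$\nu_k=\theta_k-\theta^*,\qquad e_k=f(\theta_k)-y(\bar\theta_k),\qquad\delta=f-y,\qquad A=(J-Y)J^\top=(I-B)K.$$
If $\operatorname{spr}(T_\tau)<1$, then $A$ is invertible near $\theta^*$, and we define
$$P=I-J^\top A^{-1}(J-Y),\qquad w=A^{-1}\delta,\qquad p(\theta)=\theta-J^\top w.$$
The matrix $P$ projects onto $\operatorname{Null}(J-Y)$ and satisfies $PJ^\top=0$. In particular $Pv=Pb$. A subscript $*$ denotes evaluation at $\theta^*$.

We work over $L=O(\eta^{-2})$ steps and replace $\xi_k$ in (1) by $\xi_k+\beta_k$. The perturbation is *admissible* if $\beta_k$ is a function of $\xi_0,\dots,\xi_k$ and $\eta\,\mathbb E\sum_{k<L}|\beta_k|^2\to0$.

Fix $|X_0|\le\rho\le r$ with $r$ small, and let $k_r$ be the first $k$ with $|X_k|>r$. All estimates concern $k\le\min(L,k_r)$, and martingale increments are set to zero from $k_r$ on. Constants in $C,c,O(\cdot)$ do not depend on $\eta,\rho,r$ unless stated otherwise. The symbol $o(1)$ means convergence to zero in probability, uniformly in $k$, with $\rho,r$ fixed.

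Pathwise bounds are asserted on the event that $|\xi_k|\le\eta^{-1/10}$ and $\eta|\beta_k|^2\le1$ for all $k<L$. Its probability tends to one. We do not condition on it when taking expectations. On this event,
$$\theta_{k+1}=\theta_k+J^\top\alpha_k,\qquad\alpha_k=\eta\big(\sigma(\xi_k+\beta_k)-e_k\big),\qquad|\alpha_k|\le C(\eta^{9/10}+\eta|\beta_k|)\le C\sqrt\eta .$$

### A.2 Proof Strategy

We show that a suitable block of steps acts on $X$ as a linear map with quadratic error. Lemma A.1 reduces exponential probability bounds to convergence in probability under admissible perturbations. Lemmas A.2 and A.3 control the TD errors and identify the drift for $\tau<\infty$. They also apply between two copies when $\tau=\infty$, and Lemma A.4 sums over these periods. Lemma A.5 converts the linear approximation into stability or instability.

### A.3 Lemmas Used in the Proof

**Lemma A.1 (Exponential bounds).** *For each $\eta$, consider a family of events determined by the first $L$ noise vectors. Suppose that along every sequence $\eta\to0$, for every choice of events and every admissible $\beta$, the noise $\xi+\beta$ belongs to the chosen event with probability tending to one. Then there is $c>0$ such that, for small $\eta$, every event in the family has probability at least $1-e^{-c/\eta}$ under the unperturbed noise.*

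*Proof.* Otherwise there is a sequence of complementary events $E$ with $-\log\Pr(E)=o(1/\eta)$. The Gaussian law conditioned on $E$ has relative entropy $-\log\Pr(E)$ with respect to the Gaussian law.

Generate a sample $\xi'$ of the conditioned law one scalar coordinate at a time. To each coordinate of $\xi$, apply the monotone map carrying $\mathcal N(0,1)$ to the conditional law of that coordinate of $\xi'$ given the earlier ones. Talagrand's (1996) inequality states that the monotone map $m$ from $\mathcal N(0,1)$ to a law $\pi$ satisfies
$$\mathbb E|m(g)-g|^2\le2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,1)),\qquad g\sim\mathcal N(0,1).$$
The chain rule for relative entropy gives $\mathbb E|\xi'-\xi|^2=o(1/\eta)$. Thus $\beta=\xi'-\xi$ is admissible, yet $\xi+\beta\in E$ almost surely. This is a contradiction. ∎

**Lemma A.2 (Size of the TD errors).** *Let $\tau<\infty$ and $\operatorname{spr}(T_\tau)<1$. Put $x_k=(e_k,\delta(\theta_k))$. Then*
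$$|x_k|\le Ce^{-c\eta k}|x_0|+\omega_k,\qquad\omega_k=Z_k+C\eta\sum_{j<k}e^{-c\eta(k-j)}|\beta_j|,$$
*where $Z_k\ge0$ and $\|Z_k\|_{L^6}\le C\sqrt\eta$. Moreover, $\max_k\omega_k=o(1)$ and $\eta\sum_k\omega_k^2$ is bounded in probability.*

*Proof.* Let $\mathcal R_k$ be the map $(e,\delta)\mapsto(\delta,\delta)$ if $N$ divides $k+1$, and the identity otherwise. Taylor's formula gives
$$x_{k+1}=\mathcal R_k\big(x_k+(K\alpha_k,A\alpha_k)\big)+O(|\alpha_k|^2).$$
Hence
$$x_{k+1}=\mathcal A_k(\theta_k)x_k+\eta\mathcal S_k(\theta_k)\xi_k+O(\eta|\beta_k|+\eta^{9/5}),\tag{5}$$
where $\mathcal A_k(e,\delta)=\mathcal R_k(e-\eta Ke,\delta-\eta Ae)$ and $\mathcal S_k\xi=\mathcal R_k(K\sigma\xi,A\sigma\xi)$.

Freeze $\theta$ and let $\Phi_{k,j}(\theta)=\mathcal A_{k-1}\cdots\mathcal A_j$. From one copy to the next, this product acts on $\delta$ by
$$I-(I-B)\big(I-(I-\eta K)^N\big).$$
For $\tau>0$, its limit has the spectrum of $T_\tau$. For $\tau=0$, it equals $I-N\eta A+O(N^2\eta^2)$, and the eigenvalues of $A$ have positive real parts. In both cases it contracts by a factor $1-cN\eta$ in a fixed norm, uniformly near $\theta^*$. Products over partial periods are bounded. The first two $\theta$-derivatives of each $\mathcal A_k$ are $O(\eta)$. After decreasing $c$, the product rule therefore gives
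$$\|\Phi_{k,j}\|_{C^2}\le Ce^{-2c\eta(k-j)}.\tag{6}$$

Since $\mathcal A_k(\theta_k)-\mathcal A_k(\theta^*)=O(\eta r)$, variation of constants in (5) yields
$$|x_k|\le q_k+Cr\eta\sum_{j<k}e^{-2c\eta(k-j)}|x_j|,$$
$$q_k=Ce^{-2c\eta k}|x_0|+|Z_k'|+C\eta^{4/5}+C\eta\sum_{j<k}e^{-2c\eta(k-j)}|\beta_j|.$$
Here $Z_k'=\eta\sum_{j<\min(k,k_r)}\Phi_{k,j+1}(\theta^*)\mathcal S_j(\theta_j)\xi_j$. Burkholder's inequality gives $\|Z_k'\|_{L^6}\le C\sqrt\eta$. When $Cr\le c$, Gronwall's inequality gives $|x_k|\le q_k+c\eta\sum_{j<k}e^{-c\eta(k-j)}q_j$, which implies the claimed bound.

Finally, $\mathbb E\sum_kZ_k^6=O(\eta)$ and $\eta\,\mathbb E\sum_kZ_k^2=O(1)$. For the $\beta$-part of $\omega$, both its squared maximum and $\eta$ times its sum of squares are at most $C\eta\sum_j|\beta_j|^2$, by the Cauchy–Schwarz and Young inequalities. ∎

**Lemma A.3 (Drift).** *Under the hypotheses of Lemma A.2,*
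$$p(\theta_k)-p(\theta_0)=\eta^2\sum_{j<k}(Pb)(\theta_j)+O(|x_0|^2+|x_k|^2)+\sum_{j<k}\big(\mu_j+O(\varrho_j)\big).\tag{7}$$
*The $\mu_j$ are martingale differences with conditional second moment at most $C\eta^2(|x_j|^2+\eta^2)$, and*
$$\varrho_j=\eta\big(|x_j|^3+|x_j||\beta_j|+|\beta_j|^2\big)+\eta^2\epsilon_\eta$$
*for a deterministic $\epsilon_\eta\to0$. The last sum in (7) is $O(|x_0|^3)+o(1)$.*

*Proof.* Call a term *negligible* if it has the form $\mu_j+O(\varrho_j)$. We take $\epsilon_\eta\ge\eta^{1/5}$ and use
$$\eta^{9/5}|x|\le\eta|x|^3+\eta^{11/5},\qquad\eta^{19/10}|\beta|\le\eta|\beta|^2+\eta^{14/5}.$$
These show that $|x||\alpha|^2$, $|\alpha|^3$ and $\eta|\alpha|^2$ are $O(\varrho)$. Also, $E\alpha$ is negligible whenever $E$ is determined by the past and $\|E\|\le C(|x|^2+\eta)$.

*Step 1: one update.* For an $n\times n$ matrix $Z$, put $\mathcal Q[Z]=\sum_i\nabla^2f_iJ^\top Z\mathbf 1_i$. Differentiation gives
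$$\partial p=P+O(|\delta|),\qquad\partial w[J^\top\alpha]=\alpha+O(|\delta||\alpha|).$$
For $h=J^\top\alpha$, we obtain
$$\partial p[h]=J^\top(\alpha-\partial w[h])-\mathcal Q[\alpha w^\top]=O(|\delta||\alpha|),$$
$$\partial^2p[h,h]=-J^\top\partial^2w[h,h]-2\mathcal Q[\alpha\alpha^\top]+O(|\delta||\alpha|^2).$$
Let $\psi=p\circ p$. Since $\delta(p(\theta))=O(|\delta|^2)$, we have $\psi=p+O(|\delta|^2)$. Since $(\partial p)(p(\theta))=P(\theta)+O(|\delta|)$ and $PJ^\top=0$,
$$\psi(\theta+J^\top\alpha)-\psi(\theta)=-P\mathcal Q[\alpha(w+\alpha)^\top]+E(\theta)\alpha+O(|\delta||\alpha|^2+|\alpha|^3),$$
with $\|E\|\le C|\delta|^2$. Substitute $\alpha_k$ and center the terms in $\xi_k$ and $\xi_k\xi_k^\top$. This gives
$$\psi(\theta_{k+1})-\psi(\theta_k)=\eta\,q(\theta_k,x_k)-\eta^2P\mathcal Q[\Lambda]+\text{negligible},\tag{8}$$
where $q(\theta,(e,\delta))=P\mathcal Q[e(A^{-1}\delta)^\top]$ is quadratic in $(e,\delta)$.

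*Step 2: averaging.* For fixed $\theta$, consider the chain $\hat x_{k+1}=\mathcal A_k(\theta)\hat x_k+\eta\mathcal S_k(\theta)\xi_k$. By (6), it has a centered, periodically stationary version whose covariance is $O(\eta)$ in $C^2$. Let $m_k(\theta)$ be the mean of $q(\theta,\hat x_k)$ in this version, and let $\bar m$ be its average over a period. Define
$$\Xi_k(\theta,x)=\eta\sum_{j\ge k}q(\theta,\Phi_{j,k}x),$$
$$\chi_k(\theta,x)=\Xi_k(\theta,x)-\mathbb E\,\Xi_k(\theta,\hat x_k)-\eta\sum_{j<k}(m_j-\bar m).$$
The first two terms of $\chi_k$ together equal $\eta\sum_{j\ge k}(\mathbb E[q(\theta,\hat x_j)\mid\hat x_k=x]-m_j)$. Therefore
$$\mathbb E[\chi_{k+1}(\theta,\hat x_{k+1})\mid\hat x_k=x]-\chi_k(\theta,x)=-\eta\big(q(\theta,x)-\bar m\big).\tag{9}$$
By (6), the quadratic form $\Xi_k$ has coefficients bounded in $C^2$. The rest of $\chi_k$ is $O(\eta)$ in $C^2$, because full periods cancel in the last sum and $N\eta$ is bounded.

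Compare (9) with the true increment of $\chi_k(\theta_k,x_k)$. There are three differences.

- The fluctuation about the conditional mean in (9) is a martingale difference of the allowed size.
- The remainder in (5) contributes $O\big((|x_k|+\eta^{9/10}+\eta|\beta_k|)(\eta|\beta_k|+\eta^{9/5})\big)=O(\varrho_k)$.
- Since $x_{k+1}=\mathcal R_kx_k+O(|\alpha_k|)$, changing $\theta_k$ to $\theta_{k+1}$ contributes
$$\partial_\theta\chi_{k+1}(\theta_k,\mathcal R_kx_k)J^\top\alpha_k+O\big((|x_k|+\eta)|\alpha_k|^2+|\alpha_k|^3\big).$$
The coefficient of $\alpha_k$ is $O(|x_k|^2+\eta)$.

All three are negligible. By (8) and (9), the increment of $\psi+\chi$ is $\eta\bar m-\eta^2P\mathcal Q[\Lambda]$ plus a negligible term.

*Step 3: the average.* Let $\langle\cdot\rangle$ denote the stationary mean averaged over a period. In the frozen chain, $\hat w=A^{-1}\hat\delta$ has increments $\eta(\sigma\xi-\hat e)$. The increment of $\hat w\hat w^\top$ has average zero, so
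$$\langle\hat e\hat w^\top\rangle+\langle\hat w\hat e^\top\rangle=\eta\Lambda+O(\eta^2).\tag{10}$$
Put $\hat u=K\hat w$ and $E_j=(I-\eta K)^j$. Let $\bar u$ be the value of $\hat u$ at a copy. After $j$ more steps, before the next copy,
$$\hat u=(B+E_j(I-B))\bar u+n_j,\qquad\hat e=E_j(I-B)\bar u+n_j .$$
Here $n_j$ is independent of $\bar u$ and has covariance $\eta^2\sum_{l<j}E_lK\Lambda KE_l$.

For $\tau>0$ and $j\eta\to t$, we have $E_j\to e^{-tK}$ and $\operatorname{Cov}(n_j)/\eta\to S_t$. Hence $\operatorname{Cov}(\bar u)/\eta\to U_\tau$.

For $\tau=0$, the period matrix is $I-N\eta K(I-B)+O(N^2\eta^2)$, and $\operatorname{Cov}(n_N)/\eta=N\eta K\Lambda K+O(N^2\eta^2)$. Dividing the stationarity equation by $N\eta$ shows that $\operatorname{Cov}(\bar u)/\eta\to U_0$.

In both cases $\langle\hat u\hat e^\top\rangle/\eta\to\Gamma_\tau$, uniformly in $\theta$. By (10),
$$\eta\bar m-\eta^2P\mathcal Q[\Lambda]=-\eta^2P\mathcal Q[K^{-1}\Gamma_\tau]+o(\eta^2)=\eta^2Pb+o(\eta^2).$$

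*Step 4: summation.* Write $\chi_k=\Xi_k+g_k(\theta)$. Summing the increments gives (7), with the additional boundary term $g_0(\theta_0)-g_k(\theta_k)$, which is $O(\eta)$. To keep the notation short, we include this $O(\eta)$ in the boundary term of (7): **here and in (12), the boundary error is $O(|x_0|^2+|x_k|^2+\eta)$.**

By Lemma A.2, $\eta\sum|x_j|^2$ is bounded in probability, and
$$\eta\sum|x_j|^3\le C|x_0|^3+C(\max\omega_j)\,\eta\sum\omega_j^2=C|x_0|^3+o(1).$$
Cauchy–Schwarz gives $\eta\sum|x_j||\beta_j|=o(1)$. The total conditional variance of the $\mu_j$ is $o(1)$. Stopping just before it exceeds a small constant and applying Doob's inequality shows that their partial sums are uniformly $o(1)$. ∎

**Intervals with a frozen target.** Between copies, (1) is the special case in which $y$ is constant and $N=1$. Then $B=0$, $A=K$, $P=\Pi$, $p=\theta-J^+e$ and $\Gamma_0=S$. The two lemmas did not use that $\theta^*$ is an exact fixed point, only that $x_k=O(r)$. They therefore apply uniformly in the frozen target.

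Let $\tau=\infty$, and consider an interval starting at $k_0$ with no copy inside. Measuring $e_k$ against that interval's target,
$$|e_k|\le Ce^{-c\eta(k-k_0)}|e_{k_0}|+\omega_k,\tag{11}$$
$$\begin{aligned}\theta_k-\theta_{k_0}={}&J^+(\theta_k)e_k-J^+(\theta_{k_0})e_{k_0}+O(|e_{k_0}|^2+|e_k|^2+\eta)\\&+\sum_{k_0\le j<k}\big(\eta^2b(\theta_j)+\mu_j+O(\varrho_j)\big).\end{aligned}\tag{12}$$
The sums defining $\omega_k$ now start at $k_0$. The bounds on $\max\omega_k$ and $\eta\sum\omega_k^2$ hold, with the same proof, over consecutive intervals of total length $O(\eta^{-2})$.

**Lemma A.4 (Many periods).** *Let $\kappa=0$ and $\operatorname{spr}(T_\tau)<1$. Then*
$$P_*\nu_k=P_*\nu_0+\eta^2\sum_{j<k}(Pb)(\theta_j)+O(r^2)+o(1),\tag{13}$$
$$|\delta(\theta_k)|\le C\rho\,e^{-ck/\max(N,1/\eta)}+o(1).\tag{14}$$

*Proof.* We have $p(\theta_k)-\theta^*=P_*\nu_k+O(r^2)$. For $\tau<\infty$, both claims now follow from Lemmas A.2 and A.3.

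Let $\tau=\infty$. For period $m$, put $\Theta_m=\theta_{mN}$ and $d_m=|e_{mN}|$. Let $\bar e_m$ and $\bar\omega_m$ be the values of $e$ and $\omega$ at its end, just before copying. Let $\bar\mu_m$ be the sum of its martingale differences. By (11), its $\varrho_j$ sum to at most $C(d_m^3+\bar\varrho_m)$, where $\bar\varrho_m$ is the same sum with $|x_j|^3$ replaced by $\omega_j^3$. Set
$$\iota_m=\bar\omega_m+|\bar\mu_m|+\bar\varrho_m+N\eta^2+\sqrt\eta .$$

Temporarily stop also at the start of the first period with $d_0^2+\dots+d_m^2>1$. Up to this time, (11) shows that $\eta\sum|e_j|^2$ is bounded in probability. As in Step 4 above, $\sum\bar\varrho_m=o(1)$ and the total conditional variance is $o(1)$. The same stopping argument shows that $\sum|\bar\mu_m|^2=o(1)$, and that the partial sums of $\mu_j$ and of $P(\Theta_m)\bar\mu_m$ are uniformly $o(1)$.

There are $O(1/(N\eta^2))$ periods. The $Z$-parts therefore contribute $O(1/(N\eta))\to0$ to $\mathbb E\sum\bar\omega_m^2$. The $\beta$-parts contribute at most $C\eta\sum|\beta_j|^2$ to $\sum\bar\omega_m^2$. The squares of the last two terms of $\iota_m$ sum to $O(N\eta^2+1/(N\eta))$. Thus
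$$\sum_m\iota_m^2=o(1).$$

By (11) and (12), $|\bar e_m|\le Ce^{-cN\eta}d_m+\iota_m$ and $|\Theta_{m+1}-\Theta_m|\le C(d_m+\iota_m)$. Replacing $J^+(\Theta_{m+1})$ by $J^+(\Theta_m)$ in (12) gives
$$\Theta_{m+1}-\Theta_m=J^+(\Theta_m)(\bar e_m-e_{mN})+\eta^2\sum_jb(\theta_j)+\bar\mu_m+O(d_m^2+\iota_m^2+\bar\varrho_m),\tag{15}$$
where $j$ ranges over period $m$. For $m\ge1$, it follows that
$$e_{(m+1)N}=\bar e_m-y(\Theta_{m+1})+y(\Theta_m)=B_*e_{mN}+O\big((r+e^{-cN\eta})d_m+\iota_m\big).$$
Also $d_0\le C\rho$ and $d_1\le C(\rho+\iota_0)$. Since $\operatorname{spr}(B_*)<1$, for small $r$ there is $\lambda\in(0,1)$ with
$$d_m\le C\lambda^m\rho+C\sum_{l<m}\lambda^{m-l}\iota_l,\qquad\sum_md_m^2\le C\rho^2+o(1).$$
These bounds include the index at which the temporary stop would occur. So that stop occurs with probability tending to zero.

Within period $m$, (12) gives $|\theta_k-\Theta_m|\le Cd_m+o(1)\le C\lambda^m\rho+o(1)$. This proves (14).

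For $m\ge1$, we have $\partial p(\Theta_m)=P(\Theta_m)+O(d_m)$. Since $PJ^+=0$, (15) yields
$$p(\Theta_{m+1})-p(\Theta_m)=\eta^2\sum_jP(\Theta_m)b(\theta_j)+P(\Theta_m)\bar\mu_m+O(d_m^2+\iota_m^2+\bar\varrho_m).$$
Sum over $m$. Replacing $P(\Theta_m)$ by $P(\theta_j)$ costs $\sum_mN\eta^2(C\lambda^m\rho+o(1))=o(1)$. The first period and the last incomplete period change $P_*\nu$ by $O(r^2)+o(1)$, by (12) and $P_*J^+(\theta)=O(r)$. Their share of the drift sum is $O(N\eta^2)$. This proves (13). ∎

Say that a block of $L$ steps is *linearized by* a matrix $\mathcal W$, independent of $\eta$, if there are $C_0,\rho_0$ with the following property. For each $0<\rho\le\rho_0$ there is $c(\rho)>0$ such that, for small $\eta$ and every $|X_0|\le\rho$, under the unperturbed noise,
$$\Pr\Big(\max_{k\le L}|X_k|\le C_0\rho,\ \ |X_L-\mathcal WX_0|\le C_0\rho^2\Big)\ge1-e^{-c(\rho)/\eta}.\tag{16}$$

**Lemma A.5 (Linearized stability).** *Suppose consecutive blocks of length $O(N_*)$ are each linearized by $\mathcal W$, conditionally on their initial states. If $\operatorname{spr}(\mathcal W)<1$, then $\theta^*$ is stable. If $\operatorname{spr}(\mathcal W)>1$, it is unstable, and the escape uses a number of blocks independent of $\eta$.*

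*Proof.* In the first case, choose a norm in which $\|\mathcal W\|=\lambda<1$. By (16), a block maps each sufficiently small ball into the ball smaller by the factor $(1+\lambda)/2$, with exponentially small failure probability. Finitely many blocks reach any prescribed smaller ball. A union bound keeps the block endpoints there for $e^{c/\eta}$ blocks if $c$ is small. The first bound in (16) controls the intermediate steps.

In the second case, split the space into invariant subspaces $E_+\oplus E_-$, corresponding to eigenvalues of modulus greater than one and at most one. Choose norms in which $\mathcal W$ expands $E_+$ by at least $\lambda_+>1$ and has norm $\lambda_-<\lambda_+$ on $E_-$. Use their maximum on the whole space.

Applying (16) with a dyadic radius within a factor two of $|X|$ bounds the error by $C\|X\|^2$. In a fixed small ball, a block therefore preserves the cone $\|X_-\|\le\|X_+\|$ and multiplies the norm there by at least $(1+\lambda_+)/2$. From any fixed nonzero point of $E_+$, the ball is left after boundedly many blocks. Only finitely many radii are used, so the failure probability tends to zero. ∎

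### A.4 Main Proof

All matrices without an argument are now evaluated at $\theta^*$. Write $u=J\nu$, $z=V^\top\nu$ and $\zeta=Y(\bar\theta-\theta^*)$. Just after a copy, $\zeta=Bu+Dz$.

**Verifying (16).** For each block of length $O(\eta^{-2})$ below, the estimates give $|X_k|\le C(\rho+r^2)+o(1)$ up to $\min(L,k_r)$. They also give an endpoint error $O(r^2)+o(1)$ when $k_r>L$. Choose $r=3C\rho$ with $\rho$ small. Then $k_r>L$ with probability tending to one. This holds for every admissible perturbation and every sequence of initial states, so Lemma A.1 yields (16).

If a block ends with a copy, the range of $\mathcal W$ lies in the subspace $\theta=\bar\theta$. Its nonzero eigenvalues can then be computed on that subspace.

**Blocks with a frozen target.** Let $\tau=\infty$. Consider $L$ steps with no copy inside, where $L\eta\to\infty$ and $L\eta^2\to t<\infty$. Taylor's formula, (12), and $V^\top J^+(\theta)=O(r)$ give
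$$u_k=\zeta+e_k+O(r^2),\qquad z_k=z_0+\eta^2\sum_{j<k}V^\top b(\theta_j)+O(r^2)+o(1).\tag{17}$$
By (11), $e_L=o(1)$ and $\eta^2\sum|e_j|=o(1)$. If $b(\theta^*)=0$, then $V^\top b(\theta)=-Hz-Fu+O(r^2)$. Gronwall's inequality shows that the block is linearized by
$$(u,z)\mapsto(\zeta,\ e^{-tH}z-\Psi_tF\zeta).\tag{18}$$
When $t=0$, this holds without assuming $b(\theta^*)=0$.

**Condition 1 fails with $\operatorname{spr}(T_\tau)>1$.** For $\tau=\infty$, use (18) with $L=N$ and $t=0$. The map $(u,z)\mapsto(Bu+Dz,z)$ has spectral radius greater than one.

For $\tau<\infty$, take $L=N$ if $\tau>0$ and $L=N\lceil1/(N\eta)\rceil$ if $\tau=0$. Since $L\eta$ is bounded, the partial sums of $\eta J(\theta_k)^\top\sigma(\theta_k)(\xi_k+\beta_k)$ are uniformly $o(1)$, by Doob's inequality and Cauchy–Schwarz. The rest of each update is $-\eta J^\top(u_k-\zeta_k)+O(\eta r^2)$. By Gronwall's inequality, the block is linearized by $e^{-G}$ if $\tau=0$, and by
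$$(u,z)\mapsto\big(T_\tau u+(I-e^{-\tau K})Dz,\ z\big)$$
if $\tau>0$. The nonzero eigenvalues of $G$ are those of $K(I-B)$. In each case Lemma A.5 gives instability.

**Condition 1 holds and condition 2 fails.** Start at $X_0=0$. If $\kappa=0$, put $t=1$ and use (13) with $V^\top P_*=V^\top$. If $\kappa>0$, put $t=\min(1,\kappa/2)$ and use (17). Unless the ball of radius $r$ has already been left,
$$z_{\lfloor t/\eta^2\rfloor}=tV^\top b(\theta^*)+O(r)+o(1).$$
Since $V^\top b(\theta^*)\ne0$, this is incompatible with $|z|\le r$ for small $r$. So $\theta^*$ is unstable.

From now on, conditions 1 and 2 hold. By Lemma A.5, it suffices to find a linearization whose spectral radius lies on the same side of one as $\operatorname{spr}(W_\kappa)$.

**The case $\kappa=0$.** Take $L=N\lceil1/(N\eta^2)\rceil$, so that $L\eta^2\to1$. By (14), $\eta^2\sum|\delta(\theta_j)|=o(1)$ and $\delta(\theta_L)=o(1)$. Also
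$$\nu_j=P_*\nu_j+O(|\delta(\theta_j)|+r^2),\qquad(Pb)(\theta_j)=P_*(\partial b)\nu_j+O(r^2).$$
Applying Gronwall's inequality to (13) gives
$$\nu_L=e^{P_*\partial b}P_*\nu_0+O(r^2)+o(1).$$
The range of $P_*$ is the subspace $u=(I-B)^{-1}Dz$. In the coordinate $z$, the map $P_*\partial b$ acts there as $-H-F(I-B)^{-1}D$. The nonzero spectrum of the linearization is therefore that of $W_0$.

**The case $0<\kappa<\infty$.** Take $L=N$. Substituting $t=\kappa$ and $\zeta=Bu+Dz$ into (18) gives $W_\kappa$.

**The case $\kappa=\infty$.** Suppose first that $\operatorname{spr}(e^{-H})>1$. Use blocks of $\lceil\eta^{-2}\rceil$ steps within the first period. Their linearization is (18) with $t=1$ and $\bar\theta$ unchanged, so its spectrum contains that of $e^{-H}$. Any fixed number of these blocks fits in the first period for small $\eta$. Lemma A.5 gives instability.

Suppose next that $\operatorname{spr}(e^{-H})<1$. Divide a period into $\lfloor N\eta^2\rfloor$ blocks whose lengths differ by at most one. Each has length $(1+o(1))\eta^{-2}$. Put $z'=z+H^{-1}F\zeta$. By (18), a block starting with $|X|\le C_1\rho$ acts as
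$$u\mapsto\zeta+O(C_1^2\rho^2),\qquad z'\mapsto e^{-H}z'+O(C_1^2\rho^2),$$
except with probability $e^{-c/\eta}$, where $c$ depends on $C_1\rho$.

The norms of the powers of $e^{-H}$ are summable. So, for $C_1$ large and then $\rho$ small, induction shows that every block starts in this ball. Since the number of blocks tends to infinity, $z'=O(\rho^2)$ at the end of the period. The total failure probability is at most $Ne^{-c/\eta}\le e^{-c/(2\eta)}$.

Hence the period is linearized by $(u,z)\mapsto(\zeta,-H^{-1}F\zeta)$ with $\zeta=Bu+Dz$. Its nonzero spectrum is that of $B-DH^{-1}F$.

**The upper bound on residence time.** Choose a unit vector $\ell$ with $|\sigma(\theta)^\top J(\theta)\ell|\ge c>0$ on a small ball of radius $r$. While the iterates are in this ball,
$$\ell^\top(\theta_{k+1}-\theta_k)\ge\eta\big(|\sigma(\theta_k)^\top J(\theta_k)\ell|\,g_k-C\big),$$
where $g_k$ is standard normal given the past. If $g_k\ge(C+3r)/c$ for $\lceil1/\eta\rceil$ consecutive steps, the ball is left. Each such block therefore produces an exit with conditional probability at least $e^{-C'/\eta}$. An exit occurs within $e^{2C'/\eta}$ steps with probability tending to one. ∎

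## B Proofs of the Consequences

### B.1 Corollary 3.2

For $\Lambda=I$ we have $S=K/2$, so (4) gives
$$v=-\tfrac12\sum_i\nabla^2f_i\nabla f_i=-\tfrac14\nabla R.$$
Since $\Pi$ projects onto the tangent space of $\mathcal M$, condition 2 is criticality of $R$ on $\mathcal M$.

At a critical point, write $\nabla R/4=J^\top\mu$. Then $b=-\Pi\nabla(R/4-\mu^\top f)$ near $\theta^*$, and the gradient in this expression vanishes at $\theta^*$. Hence $H=V^\top\nabla^2(R/4-\mu^\top f)V$, which is the constrained Hessian.

For in-sample backups, $Y=\gamma\mathsf PJ$ with $\mathsf P$ row-stochastic. Thus $D=0$ and $\operatorname{spr}(B)\le\gamma<1$. Condition 1 holds, and $\operatorname{spr}(W_\kappa)$ lies on the same side of one as $\operatorname{spr}(e^{-H})$ for every $\kappa$. ∎

### B.2 The Table in Section 3.1

For network (2), $\varphi'=1+\tanh^2$, so
$$R(\theta)=\sum_j\mathbf x_j^2\big(1+\tanh^2(\theta_j\mathbf x_j)\big)^2 .$$
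If all $\mathbf x_j\ne0$, its unique minimizer is $0$. At that point $J=\mathbf x^\top$, $Y=\gamma\mathbf x'^\top$ and $\nabla^2R/4=\Delta:=\operatorname{diag}(\mathbf x_j^4)$. Whenever $\Gamma_\tau=K/2$, we therefore have condition 2 and
$$H=V^\top\Delta V,\qquad F=V^\top\Delta\mathbf x/|\mathbf x|^2.\tag{19}$$
The identity $\Gamma_\tau=K/2$ holds for $\tau=\infty$. It also holds near $\theta^*$ for $\tau<\infty$ under condition 1, by the limit of (10) with $n=1$.

For $\mathbf x=(1,2)$, take $V=(2,-1)^\top/\sqrt5$. Then $H=4$ and $F=-6/\sqrt5$. Put $c=DF/H$. The four rows have
$$(B,c)=(0,0),\quad(0,-3),\quad(0,3),\quad(2,6).$$
With $a=e^{-4\kappa}\in(0,1)$, the characteristic polynomial of $W_\kappa$ is
$$\lambda^2-\big(B+a-c(1-a)\big)\lambda+Ba .$$

In the first three rows, condition 1 holds. The roots are $0$ and, respectively, $a$, $3-2a$ and $4a-3$. At the endpoints, $W_0=e^{-4(1+c)}$ and $W_\infty=-c$. These give the first three entries.

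In the last row, $T_\tau>1$ for every $\tau$ and $W_\infty=-4$, so $\kappa=0$ and $\kappa=\infty$ are unstable. For the other values of $\kappa$, the polynomial equals $5(1-a)$ at $1$ and $9a-3$ at $-1$. The product of its roots is $2a$. Both roots lie in the open unit disc if $1/3<a<1/2$, and some root lies outside the closed disc if $a<1/3$ or $a>1/2$. ∎

### B.3 Proposition 3.3

The functions $h\mapsto\tanh(\kappa_lh/2)$ are linearly independent on $(0,\infty)$. Indeed, letting $h\to\infty$ in a vanishing combination shows that its coefficients sum to zero. The relation $\tanh(\kappa_lh/2)-1\sim-2e^{-\kappa_lh}$ then forces each coefficient to vanish in turn. So there are $0<h_1^*<\dots<h_q^*$ for which the matrix $(\tanh(\kappa_lh_j^*/2))_{l,j}$ is invertible.

Choose $0<\mathbf x_1<\dots<\mathbf x_{2q}$ with $\mathbf x_{2j-1}^4$ and $\mathbf x_{2j}^4$ close to $h_j^*$. Choose $V$ so that the matrix $H$ in (19) is $\operatorname{diag}(h_1,\dots,h_{2q-1})$. By Cauchy interlacing, $H$ has an eigenvalue near each $h_j^*$. Hence $(\tanh(\kappa_lh_j/2))_{l,j}$ has rank $q$.

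Every entry $F_j$ is nonzero. Otherwise the $j$-th column of $V$ would be an eigenvector of $\Delta$, hence a multiple of a coordinate vector. No such vector is orthogonal to $\mathbf x$.

Choose $c_j$ so that $\sum_jc_j\tanh(\kappa_lh_j/2)$ equals $-1$ at the periods labeled stable and $1$ at the others. Set $D_j=\varepsilon c_jh_j/F_j$ and $\gamma\mathbf x'=-\mathbf x+VD^\top$, so that $B=-1$.

At $\varepsilon=0$, the eigenvalues of $W_{\kappa_l}$ are the numbers $a_j=e^{-\kappa_lh_j}\in(0,1)$ and the simple eigenvalue $-1$. For small $\varepsilon$, the eigenvalue near $-1$ is real and solves
$$\lambda=-1-\varepsilon\lambda\sum_jc_j\frac{1-a_j}{\lambda-a_j}.$$
Therefore
$$\lambda=-1-\varepsilon\sum_jc_j\tanh(\kappa_lh_j/2)+O(\varepsilon^2).$$
The other eigenvalues remain inside the unit disc. For small $\varepsilon>0$, Theorem 3.1 gives the prescribed pattern. ∎

### B.4 Proposition 4.1

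Condition 1 holds because $\|B\|<1$. Also $\|W_\infty\|\le\|B\|+\|D\|\|F\|/h<1$.

For $0<\kappa<\infty$, let $(u,z)$ be an eigenvector of $W_\kappa$ with eigenvalue $|\lambda|\ge1$. Then
$$z=-\lambda(\lambda-e^{-\kappa H})^{-1}\Psi_\kappa Fu,\qquad u=\lambda^{-1}Bu-D(\lambda-e^{-\kappa H})^{-1}\Psi_\kappa Fu .$$
Diagonalizing the symmetric matrix $H$ gives $\|(\lambda-e^{-\kappa H})^{-1}\Psi_\kappa\|\le1/h$. Hence $u=0$ and then $z=0$, a contradiction.

For $\kappa=0$, suppose that $(H+F(I-B)^{-1}D)z=-\lambda z$ with $\operatorname{Re}\lambda\ge0$. Put $u=(I-B)^{-1}Dz$. Then $z=-(\lambda+H)^{-1}Fu$ and $u=Bu-D(\lambda+H)^{-1}Fu$. Since $\|(\lambda+H)^{-1}\|\le1/h$, again $u=0$ and $z=0$.

Thus $\operatorname{spr}(W_\kappa)<1$ in every case, and Theorem 3.1 applies. ∎
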